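# Perfect Equilibria in Markov Games with Independent Function Approximation: Optimal Sample Complexity Exponents on Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov coarse correlated equilibrium (CCE) is *perfect* if no player gains by deviating from any state at any step. We study how to learn one from a simulator when each of $m$ players approximates only its own marginal $Q$-function with $d$ linear features. Published bounds with the rate $\varepsilon^{-2}$ grow with the number of states or polynomially with the number of actions. We remove both dependencies. With horizon $H$, our algorithm learns a perfect $\varepsilon$-CCE on an arbitrary state space from $\tilde O(md^2H^5\varepsilon^{-2})$ queries, and from $\tilde O(md^2H^4\varepsilon^{-2})$ queries when $\varepsilon$ is small. None of the four exponents in the second bound can be lowered.

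The main tool is a long-memory form of exponential weights. Its regret is $\tilde O(\sqrt K)$ even when the feedback errors are adversarial, provided that their sum over every interval has square-root size. The same tool reduces perfect equilibrium learning to uniform policy evaluation for any function class, with no loss in the exponent of $\varepsilon$.

## 1 Introduction

Multi-agent reinforcement learning must cope with a large state space and with a joint action space that is exponential in the number of players. Independent function approximation (Cui et al., 2023; Wang et al., 2023) addresses both. Each player models the value of its own action, averaged over the behavior of the others, and runs a no-regret algorithm at every state through one shared parameter vector.

For a single agent, linear features give the rate $\varepsilon^{-2}$ regardless of the numbers $S$ of states and $A$ of actions. The published bounds for games each give up something (Table 1). Fan et al. (2024) showed that a simulator sharpens these bounds. Yet even with random access, their bound contains the factor $\min\{d^{-1}\log S,\,A,\,dH^2\varepsilon^{-2}\}$. They ask whether $\varepsilon^{-2}$ is attainable without $\log S$ or a power of $A$, and whether their realizability assumption can be weakened.

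| Result | Sample complexity | Access | Guarantee holds at |
|---|---|---|---|
| Li et al. (2022), tabular | $H^4S\sum_iA_i\,\varepsilon^{-2}$ | random | all states |
| Wang et al. (2023) | $m^2d^4H^6A^5\varepsilon^{-2}$ | online | initial state |
| Cui et al. (2023) | $m^4d^4H^{10}\varepsilon^{-4}$ | online | initial state |
| Dai et al. (2024) | $m^4d^5H^6\varepsilon^{-2}\log S$ | online | initial state |
| Fan et al. (2024), Thm. 1 | $m^2d^3H^6\varepsilon^{-2}\min\{\frac{\log S}{d},A\}$ | local | initial state |
| Fan et al. (2024), Thm. 2 | $md^2H^5\varepsilon^{-2}\min\{\frac{\log S}{d},A,\frac{dH^2}{\varepsilon^2}\}$ | random | initial state† |
| **Theorem 1(i)** | $md^2H^5\varepsilon^{-2}$ | random | all states |
| **Theorem 1(ii)**, $\varepsilon\le 1/(mH^2)$ | $md^2H^4\varepsilon^{-2}$ | random | all states |
| **Theorem 2**, lower bound | $md(d+H)H^3\varepsilon^{-2}$ | random | all states |

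*Table 1: Logarithmic factors other than $\log S$ are omitted. †The proof bounds errors uniformly over states.*

The extra factor comes from one term. The true regret at a state $s$ differs from the observed regret by the sum $\sum_k\langle\pi^k(\cdot|s),\xi^k(s,\cdot)\rangle$, where $\xi^k$ is the regression noise. This sum depends nonlinearly on all $A$ feature vectors at $s$, so a union bound costs $\min\{\log S,dA\}$. With a fixed initial state, one may hope to ignore rarely visited states where the sum is large. An equilibrium that is to remain valid wherever play begins allows no such exceptions. This leads to a strong form of the question of Fan et al.:

> *Can an equilibrium be learned at all states simultaneously, at the statistical cost of evaluating a single policy?*

We show that it can, up to factors of $m$, $H$ and logarithms.

### 1.1 Our Contribution

**Perfect equilibria with optimal exponents.** We learn a perfect CCE at the rate $\varepsilon^{-2}$ with no dependence on $S$ and logarithmic dependence on $A$ (Theorem 1). Our assumption is implied by that of Fan et al. A lower bound shows that each of the exponents of $m$, $d$, $H$ and $\varepsilon$ in $md^2H^4\varepsilon^{-2}$ is optimal (Theorem 2). A variant handles infinite action sets as well (Theorem 3).

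**Regret bounds under adversarial errors.** We change the no-regret algorithm so that its regret bound contains a negative term measuring the movement of the policy at every time scale. This term absorbs the noise sum deterministically (Lemma 1). Concentration is then needed only for quantities that are linear in the features.

**A reduction to policy evaluation.** Lemma 1 does not need unbiased estimates. Consequently, any method that evaluates policies uniformly at cost $\varepsilon^{-\alpha}$, with $\alpha\ge2$, yields a perfect CCE at cost $\tilde O(\varepsilon^{-\alpha})$ (Theorem 4). In particular, linearity of the policies' own marginal $Q$-functions suffices, with no completeness assumption.

### 1.2 Related Work

**Markov games.** Daskalakis et al. (2023) study perfect and non-perfect Markov CCE. Our backward induction, with one no-regret run per step, follows Li et al. (2022) and Fan et al. (2024). Dai et al. (2024) also ask whether $\log S$ can be removed. Gai and Shi (2026) study linear approximation in robust games.

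**Function approximation with a simulator.** Our core sets are approximate optimal designs (Kiefer and Wolfowitz, 1960). To obtain $H^4$ we use variance-weighted designs, as Kitamura et al. (2023) do for one agent, and a form of the total variance argument of Azar et al. (2013).

**Online learning.** Bousquet and Warmuth (2002) mix past posteriors with decaying weights in order to track changing experts. We mix past logits. The optimistic step, and negative terms between *consecutive* iterates, come from Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015). The convexity inequality behind our longer lags also underlies the multipliers of Zames and Falb (1968). Lemma 3 is a weighted discrete relative of the endpoint case of the inequality of Young (1936). Serving many decision problems with one sequence of estimates is also the aim of U-calibration (Kleinberg et al., 2023), where regret is measured on the observed outcomes.

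## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change between lines. The notation $\tilde O$ hides polylogarithmic factors in $m,d,H,A,1/\varepsilon,1/\delta$, but never in $S$. For a sequence $(z_k)$ and an interval $I$ of integers, $z(I)=\sum_{k\in I}z_k$. Powers of vectors are taken coordinatewise.

### 2.1 Markov Games

A game has $m$ players, horizon $H$ and a state space $\mathcal S$, possibly infinite. The action sets $\mathcal A_i$ have size at most $A$, where $A\ge2$. At step $h$, a joint action $\mathbf a$ at state $s$ gives player $i$ the reward $r_{h,i}(s,\mathbf a)\in[0,1]$, and the next state is drawn from $\mathbb P_h(\cdot|s,\mathbf a)$.

**Policies and values.** A Markov joint policy $\pi$ specifies a distribution $\pi_h(\cdot|s)$ over joint actions. Let $V^\pi_{h,i}(s)$ be the expected reward of player $i$ from state $s$ at step $h$ onward. Let $V^{\dagger,\pi_{-i}}_{h,i}(s)$ be the best value it can obtain by acting independently while the others follow $\pi$.

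**Perfect CCE.** The policy $\pi$ is a *perfect $\varepsilon$-CCE* if
$$V^{\dagger,\pi_{-i}}_{h,i}(s)-V^\pi_{h,i}(s)\le\varepsilon\qquad\text{for all }i\in[m],\ h\in[H],\ s\in\mathcal S.$$
Such a policy is an $\varepsilon$-CCE for every initial distribution.

### 2.2 Sampling Protocol

We use **random access**: a query $(h,s,\mathbf a)$ returns the rewards and an independent next state. Online and local access cannot give perfect equilibria in general, since they never reveal unreachable states. The learner must output a policy that makes no further queries.

### 2.3 Independent Function Approximation

Player $i$ knows a bounded feature map $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$. By passing to a subspace, we assume that its range spans $\mathbb R^d$. For a one-step joint policy $\pi$ and a function $V$ on $\mathcal S$, the marginal $Q$-function is
$$Q^{\pi,V}_{h,i}(s,a)=\mathbb E\big[r_{h,i}(s,a,\mathbf a_{-i})+V(s')\big],$$
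where $\mathbf a_{-i}\sim\pi_{-i}(\cdot|s)$ and $s'\sim\mathbb P_h(\cdot|s,a,\mathbf a_{-i})$.

Let $\Pi$ consist of the products of softmax policies $\pi_i(a|s)\propto\exp(\phi_i(s,a)^\top w_i)$. Let $\mathcal V_{h,i}$ consist of the functions $s\mapsto g(\max_a\phi_i(s,a)^\top w)$ with $w\in\mathbb R^d$ and measurable $g:\mathbb R\to[0,H-h]$.

**Assumption 1.** For all $h$, $i$, $\pi\in\Pi$ and $V\in\mathcal V_{h,i}$, there is $\theta\in\mathbb R^d$ with $\sup_{s,a}|Q^{\pi,V}_{h,i}(s,a)-\phi_i(s,a)^\top\theta|\le\nu$.

Under random access, Fan et al. use the same class $\Pi$. They require the inequality for all $V:\mathcal S\to[0,H+1-h]$ and also bound $\|\theta\|_2$, so their assumption implies ours.

## 3 Algorithm and Guarantees for Perfect Equilibria

### 3.1 The Long-Memory Update

Consider one player at one state. Let the number of rounds $K$ be a power of two, and put
$$\ell=1+\log_2K,\qquad c_j=\frac1{j(j+1)}\quad(j\ge1).$$
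The weights $c_j$ sum to one. The player receives payoff estimates $y_1,\dots,y_K$, each a vector indexed by its actions. With $y_0=0$ and $X_k=0$ for $k\le0$, it plays $\pi_k$ in round $k$, where
$$\bar X_k=\sum_{j\ge1}c_jX_{k-j},\qquad \pi_k=\operatorname{softmax}(\bar X_k+\eta y_{k-1}),\qquad X_k=\bar X_k+\eta y_k.\tag{1}$$
Putting all the weight on $j=1$ would give optimistic exponential weights.

**Lemma 1.** Suppose that $\|y_k\|_\infty\le G$ for all $k$ and that $\eta\le1/(204\ell G)$.

(a) For $k\ge2$ and every $a$, we have $e^{-8\eta G}\le\pi_k(a)/\pi_{k-1}(a)\le e^{8\eta G}$.

(b) Write $y_k=q_k+\xi_k$. Suppose that there are numbers $v_k(a)\in[0,G^2]$ such that $|\sum_{k\in I}\xi_k(a)|^2\le\sum_{k\in I}v_k(a)$ for every action $a$ and interval $I\subseteq[K]$. Then
$$\max_a\sum_ky_k(a)-\sum_k\langle\pi_k,q_k\rangle\le\frac{2\ell\log A}{\eta}+\eta\sum_k\big\langle\pi_k,\;2(y_k-y_{k-1})^2+408\,\ell\,v_k\big\rangle.$$

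The lemma is deterministic, so the errors may depend on the entire sequence of policies. It is proved in Appendix A.

As a special case, suppose that $\|q_k\|_\infty\le\sigma$ and $\|\xi(I)\|_\infty\le\sigma\sqrt{|I|}$ for all $k$ and $I$. If $K\ge\ell^2\log A$, then $G=2\sigma$ and $\eta=\sqrt{\log A/K}/(408\sigma)$ give
$$\max_a\sum_kq_k(a)-\sum_k\langle\pi_k,q_k\rangle\le C\sigma\ell\sqrt{K\log A}.\tag{2}$$

**Why memory helps.** Informally, an error sequence with small interval sums can correlate with the policy only if the policy moves. Ordinary exponential weights earns nothing from slow oscillations, while the errors can still exploit them. Update (1) earns a negative regret term proportional to $\sum_{t<k}c_{k-t}\|\sqrt{\pi_k}-\sqrt{\pi_t}\|_2^2$. This term gives each time scale comparable weight, at the price of one factor $\ell$.

### 3.2 The Lin-Memory-FTRL Algorithm

Update (1) is linear in the estimates. It can therefore be run on parameter vectors, which serves all states at once. The estimates come from weighted core sets. Below, $x=(s,a)$.

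**Lemma 2.** For every bounded weight $u:\mathcal S\times\mathcal A_i\to[1,\infty)$ there are points $x_1,\dots,x_{2d}$ and coefficients $\kappa_j(x)$, linear in $\phi_i(x)$, such that for all $x$,
$$\phi_i(x)=\sum_j\kappa_j(x)\phi_i(x_j),\qquad\sum_j\kappa_j(x)^2u(x_j)\le3u(x).$$

To *regress a response with weight $u$*, player $i$ queries each $x_j$ a total of $n$ times, with the others drawing fresh actions from their current policies. It averages the responses to get $\bar Y_j$. It returns the function $\sum_j\kappa_j(x)\bar Y_j$, which has the form $\phi_i(x)^\top\theta$.

> **Algorithm 1 (Lin-Memory-FTRL).** Input: a mode $\rho\in\{1,H\}$ and parameters $K,\eta,n$.
>
> Set $\hat V_{H+1,i}=0$. For $h=H,\dots,1$:
>
> 1. Set $\theta_i^0=0$ and $w_i^k=0$ for all $i$ and $k\le0$.
> 2. For $k=1,\dots,K$, all players carry out the following steps.
>    - *Policy.* Set $\bar w_i^k=\sum_jc_jw_i^{k-j}$ and $\pi_i^k(a|s)\propto\exp\big(\phi_i(s,a)^\top(\bar w_i^k+\eta\theta_i^{k-1})\big)$.
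>    - *Weight.* If $\rho=1$, set $u_i^k\equiv1$. Otherwise regress $\hat V_{h+1,i}(s')$ and $\hat V_{h+1,i}(s')^2/H$ with weight $1$, obtaining $M_1$ and $M_2$. Set $u_i^k=\operatorname{clip}_{[1,H]}(9+2M_2-2M_1^2/H)$.
>    - *Estimate.* With fresh queries, regress $r_{h,i}+\hat V_{h+1,i}(s')$ with weight $u_i^k$, obtaining $\theta_i^k$. Set $w_i^k=\bar w_i^k+\eta\theta_i^k$.
> 3. Set $\hat\pi_h=\frac1K\sum_k\pi_1^k\times\dots\times\pi_m^k$ and $\hat V_{h,i}(s)=\operatorname{clip}_{[0,H-h+1]}\big(\max_a\frac1K\sum_k\phi_i(s,a)^\top\theta_i^k\big)$.
>
> Return $\hat\pi$.

The function $\hat V_{h,i}$ estimates the best-response value. Its accuracy depends only on one averaged linear estimate.

**Parameters.** Put $\sigma^2=H^2/\rho^3$ and $L=\min\{d,\log(SA)\}$. Let $K$ be the least power of two with $K\ge10^3(\ell\sigma H/\varepsilon)^2\log A$. For a large absolute constant $C_0$, set
$$\eta=\frac{\varepsilon}{10^3H\ell\sigma^2},\qquad\iota=C_0L\log\frac{2mdHK}{\delta},\qquad n=\lceil C_0\iota\rho^2\rceil.$$

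### 3.3 Theoretical Results

**Theorem 1.** Under Assumption 1, in each of the following cases Algorithm 1 returns a perfect $C(\varepsilon+\nu\sqrt dH)$-CCE with probability at least $1-\delta$.

(i) If $\varepsilon\le H$ and $\rho=1$, it uses $\tilde O(mdLH^5\varepsilon^{-2})$ queries.

(ii) If $\varepsilon\le1/(mH^2)$ and $\rho=H$, it uses $\tilde O(mdLH^4\varepsilon^{-2})$ queries.

Since $L\le d$, both bounds hold for infinite state spaces. The algorithm does not need to know $\nu$. When $S$ and $A$ are large, part (i) improves the $\varepsilon^{-4}$ rate of Fan et al. to $\varepsilon^{-2}$. Part (ii) saves a factor $H$ even when $S$ is small. The proof is in Appendix B.

**Optimality.** Appendix C proves the following lower bound.

**Theorem 2.** There is an absolute $c>0$ such that the following holds for $m\ge1$, $d\ge5$, $H\ge8$ and $\varepsilon\le cH$. Suppose that an algorithm makes at most $N$ queries. Suppose also that it returns a perfect $\varepsilon$-CCE with probability at least $7/8$ in every two-action game satisfying Assumption 1 with $\nu=0$. Then
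$$N\ge c\,md(d+H)H^3\varepsilon^{-2}.$$
The bound $N\ge c\,mdH^4\varepsilon^{-2}$ already holds for games with $S\le md$.

Thus no exponent in $md^2H^4\varepsilon^{-2}$ can be lowered. When $S\ge md$ and $\log S$ is polylogarithmic in the other parameters, Theorem 1(ii) is tight in all of them jointly.

**Arbitrary action sets.** Gaussian perturbations in place of the softmax remove $\log A$ as well. They need completeness only for greedy policies, which is the class used by Wang et al. (2023).

**Theorem 3.** Let the action sets be arbitrary, with $\{\phi_i(s,a):a\in\mathcal A_i\}$ compact for all $i$ and $s$. Suppose that Assumption 1 holds with $\nu=0$ when $\Pi$ is replaced by the products of greedy policies $s\mapsto\arg\max_a\phi_i(s,a)^\top w_i$, under a fixed measurable tie-breaking rule. Then a perfect $\varepsilon$-CCE can be learned with probability $1-\delta$ from $\tilde O(md^{5/2}H^5\varepsilon^{-2})$ queries.

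**Beyond linearity and completeness.** For a Markov joint policy $\pi$, let $Q^\pi_{h,i}$ be the marginal $Q$-function of $\pi_h$ with continuation value $V^\pi_{h+1,i}$. A *$(\Gamma,\alpha)$-evaluator* takes $i$, $h$, $\pi$, an accuracy $\epsilon\le H$ and $\delta'\le1/2$. It makes at most $\Gamma\epsilon^{-\alpha}\log(1/\delta')$ queries. With probability $1-\delta'$, it returns a function uniformly within $\epsilon$ of $Q^\pi_{h,i}$. It may be biased and nonlinear.

**Theorem 4.** Fix $\alpha\ge2$. Given a $(\Gamma,\alpha)$-evaluator, a perfect $\varepsilon$-CCE can be learned with probability $1-\delta$ from $\tilde O\big(mH\,\Gamma\,(H/\varepsilon)^\alpha\big)$ queries. The evaluator is called only on policies that are, at each step, finite mixtures of products of softmax policies. Each player's logits are linear combinations of earlier outputs for that player.

Evaluating every round to full accuracy would give the exponent $\alpha+2$ instead.

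For example, suppose only that $Q^\pi_{h,i}$ is linear in $\phi_i$ whenever each step of $\pi$ is a finite mixture over $\Pi$. Estimate it by rollouts at the $2d$ points of an unweighted core set, each to accuracy $\epsilon/\sqrt{6d}$. By Lemma 2 and Hoeffding's inequality, this is an $(\tilde O(d^2H^3),2)$-evaluator. Hence $\tilde O(md^2H^6\varepsilon^{-2})$ queries suffice without completeness. Theorems 3 and 4 are proved in Appendix D.

## 4 Conclusion

With random access, independent function approximation gives equilibria that hold at every state, at the rate $\varepsilon^{-2}$ and at no cost in the size of the state space. For this protocol, that answers the question of Fan et al. on rates, under weaker assumptions than theirs.

Several gaps remain. For unrestricted $S$, Theorems 1(ii) and 2 differ by a factor of order $\min\{d,H\}$, although each exponent is optimal separately. The $H^4$ bound requires small $\varepsilon$. For $m\ge2$, the lower bound concerns Assumption 1 and not the stronger assumption of Fan et al. Finally, our bounds count queries. Building the core sets requires optimization over the known features.

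## A Proof of Lemma 1

### A.1 A Deterministic Bound on the Noise

For $f\in[0,\infty)^K$ and an interval $J\subseteq[K]$, define the energy
$$\mathcal E_J(f)=\sum_{t,k\in J,\ t<k}c_{k-t}(f_k-f_t)^2.$$

**Lemma 3.** Let $\lambda>0$ and $0\le v_k\le\tau:=(102\lambda\ell)^{-2}$. Let $(\xi_k)$ be real numbers with $|\xi(I)|\le\sqrt{v(I)}$ for all intervals $I\subseteq[K]$. Then for every $f\in[0,\infty)^K$,
$$\sum_kf_k^2\xi_k\le\frac{\mathcal E_{[K]}(f)+f_K^2}{\lambda}+204\lambda\ell\sum_kf_k^2v_k.$$

*Proof.* Fix an interval $J$. Split it recursively into halves, with lengths differing by at most one, until only singletons remain. Each index lies in at most $\ell$ internal nodes of the resulting tree. Write $f_I$ for the average of $f$ on $I$. For an internal node $I$ with children $I^\pm$, put $\delta_I=|f_{I^+}-f_{I^-}|$.

By Jensen's inequality, $\delta_I^2$ is at most the average of $(f_k-f_t)^2$ over $t\in I^-$ and $k\in I^+$. For these pairs,
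$$c_{k-t}\ge\frac1{|I|(|I|-1)}\ge\frac1{4|I^-||I^+|}.$$
Each pair is separated by exactly one node. Therefore
$$\sum_I\delta_I^2\le4\mathcal E_J(f).\tag{3}$$

Put $e=\sqrt{\ell\,\mathcal E_J(f)}$, $\mu=\min_Jf$ and $F=\max_Jf$. Since $f_I$ lies between the averages of its children, $|f_{I^+}-f_I|+|f_{I^-}-f_I|=\delta_I$. Cauchy–Schwarz along a branch and (3) give $|f_k-f_J|\le2e$ for $k\in J$. Hence $F\le\mu+4e$.

Telescoping over the tree gives
$$\sum_{k\in J}f_k^2\xi_k=f_J^2\,\xi(J)+\sum_I\sum_\pm(f_{I^\pm}^2-f_I^2)\,\xi(I^\pm).\tag{4}$$
The double sum is at most $2F\sum_I\delta_I\sqrt{v(I)}$. Since $\sum_Iv(I)\le\ell v(J)$, this is at most $4Fe\sqrt{v(J)}$ by (3). Also $F^2+4Fe\le(\mu+6e)^2$, so
$$\sum_{k\in J}f_k^2\xi_k\le\sqrt{v(J)}\,\big(2\mu^2+72\ell\,\mathcal E_J(f)\big).\tag{5}$$

Partition $[K]$ greedily into intervals with $\tau\le v(J)\le2\tau$, except possibly a last one with $v(J)<\tau$. We sum (5) over these intervals.

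- The energy terms total at most $\mathcal E_{[K]}(f)/\lambda$, since $72\ell\sqrt{2\tau}\le1/\lambda$.
- If $v(J)\ge\tau$, then $2\mu^2\sqrt{v(J)}\le2\tau^{-1/2}\mu^2v(J)\le204\lambda\ell\sum_{k\in J}f_k^2v_k$.
- The exceptional interval contains $K$, so for it $2\mu^2\sqrt{v(J)}\le2f_K^2\sqrt\tau\le f_K^2/\lambda$. ∎

### A.2 Proof of Part (a)

Let $U_k=\bar X_k+\eta y_{k-1}=X_k-\eta(y_k-y_{k-1})$ be the logits of $\pi_k$. As power series,
$$1-\sum_jc_jz^j=-\frac{(1-z)\log(1-z)}z.$$
So (1) gives
$$(1-z)\sum_kX_kz^k=\frac{z}{-\log(1-z)}\;\eta\sum_ky_kz^k,\qquad\text{where}\quad\frac z{-\log(1-z)}=\int_0^1(1-z)^t\,dt.$$
For $0<t\le1$, the nonconstant coefficients of $(1-z)^t$ are nonpositive and sum to $-1$. Hence $X_k-X_{k-1}=\eta(y_k-\sum_{j\ge1}b_jy_{k-j})$, where $b_j\ge0$, $\sum_jb_j=1$, and $y_t=0$ for $t\le0$. It follows that
$$U_k-U_{k-1}=\eta\Big(2y_{k-1}-y_{k-2}-\sum_jb_jy_{k-j}\Big).$$
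The right side has sup norm at most $4\eta G$, which proves (a). ∎

### A.3 Proof of Part (b)

Let $p_k=\operatorname{softmax}(X_k)$, which is uniform for $k\le0$. For every distribution $p^*$ and every $t$, direct expansion gives
$$\langle p^*-\pi_k,U_k-X_t\rangle=\mathrm{KL}(p^*\|p_t)-\mathrm{KL}(p^*\|\pi_k)-\mathrm{KL}(\pi_k\|p_t).\tag{6}$$
By (1), $\eta y_k=\sum_jc_j(U_k-X_{k-j})-(U_k-X_k)$. Writing $D_k=\mathrm{KL}(\pi_k\|p_k)$, we obtain
$$\eta\langle p^*-\pi_k,y_k\rangle=\sum_jc_j\big[\mathrm{KL}(p^*\|p_{k-j})-\mathrm{KL}(p^*\|p_k)\big]-\sum_jc_j\mathrm{KL}(\pi_k\|p_{k-j})+D_k.$$
Sum over $k\in[K]$. For each $j$, the bracket telescopes to at most $\min\{j,K\}\log A$. Moreover $\sum_jc_j\min\{j,K\}=\sum_{t\le K}1/t\le\ell$.

Let $\mathcal E=\sum_{1\le t<k\le K}c_{k-t}\|\sqrt{\pi_k}-\sqrt{\pi_t}\|_2^2$. The inequality $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')$ and the triangle inequality through $\sqrt{p_t}$ give
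$$\mathcal E\le2\sum_{1\le t<k\le K}c_{k-t}\mathrm{KL}(\pi_k\|p_t)+2\sum_tD_t.$$
Consequently,
$$\eta\sum_k\langle p^*-\pi_k,y_k\rangle\le\ell\log A-\tfrac12\mathcal E+2\sum_kD_k.\tag{7}$$

Put $z=\eta(y_k-y_{k-1})$, so that $\|z\|_\infty\le1$ and $p_k\propto\pi_ke^z$. Then
$$D_k=\log\langle\pi_k,e^z\rangle-\langle\pi_k,z\rangle\le\langle\pi_k,z^2\rangle.$$

Finally, apply Lemma 3 to each action, with $f_k=\sqrt{\pi_k(a)}$ and $\lambda=2\eta$. Its hypothesis holds because $G\le1/(204\eta\ell)$. Summing over actions gives
$$\sum_k\langle\pi_k,\xi_k\rangle\le\frac{\mathcal E+1}{2\eta}+408\eta\ell\sum_k\langle\pi_k,v_k\rangle.$$
Add this to (7) divided by $\eta$. The energy cancels, and $\ell\log A+\frac12\le2\ell\log A$. ∎

## B Proof of Theorem 1

Put $\beta=4\nu\sqrt d$. Every policy has gap at most $H$, so we may assume $\beta\le1/4$.

### B.1 The Good Event

Fix $h$ and $i$, and suppress them from the notation. Let $Y=r_{h,i}+\hat V_{h+1,i}(s')$, which lies in $[0,H-h+1]$. Let $Q_k(x)$ and $\operatorname{Var}_k(x)$ be its mean and variance at $x=(s,a)$ when the others play $\pi^k_{-i}$. Using the weight $u_k$ and the core set of round $k$, define
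$$y_k(x)=\phi_i(x)^\top\theta_i^k,\qquad q_k(x)=\sum_j\kappa_j(x)Q_k(x_j),\qquad\xi_k=y_k-q_k.$$
We have $\pi^k\in\Pi$ and $\hat V_{h+1,i}\in\mathcal V_{h,i}$. Lemma 2 gives $\sum_j|\kappa_j(x)|\le\sqrt{6d\,u_k(x)}$, so Assumption 1 yields
$$|q_k(x)-Q_k(x)|\le\nu\Big(1+\sum_j|\kappa_j(x)|\Big)\le\beta\sqrt{u_k(x)}.\tag{8}$$

**Lemma 4.** With probability at least $1-\delta$, the following hold for all $h,i,k,x$ and all intervals $I\subseteq[K]$:
$$\rho\operatorname{Var}_k(x)/H^2\le u_k(x)\le18+4\operatorname{Var}_k(x)/H,\tag{9}$$
$$\Big|\sum_{k\in I}\xi_k(x)\Big|^2\le\sigma^2\sum_{k\in I}u_k(x).\tag{10}$$

The proof is in Appendix E. We work on this event from now on.

### B.2 Two Inequalities at Every State

Fix any state $s$. The policies $\pi_k=\pi_i^k(\cdot|s)$ follow (1) with the estimates $y_k(s,\cdot)$. By (8) and (10), $|y_k-Q_k|\le(\sigma+\beta)\sqrt{u_k}$. Since $u_k\le\rho$, we get $\|y_k\|_\infty\le3H$. In both cases of the theorem, $\eta\le10^{-3}/(\ell H)$. So Lemma 1 applies to every player, with $G=3H$ and $v_k=\sigma^2u_k$.

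We claim that for $k\ge2$,
$$|Q_k-Q_{k-1}|\le\sigma\sqrt{u_k}.$$
If $\rho=1$, this holds because $\sigma=H$. In case (ii), Lemma 1(a) shows that the likelihood ratio $R=\pi_{-i}^{k-1}/\pi_{-i}^k$ at $s$ satisfies $|R-1|\le48m\eta H\le1/H$. Taking expectations under the play of round $k$ and using (9),
$$|Q_{k-1}-Q_k|=\big|\mathbb E[(R-1)(Y-Q_k)]\big|\le\frac{\sqrt{\operatorname{Var}_k}}H\le\sqrt{\frac{u_k}H}=\sigma\sqrt{u_k}.$$

Lemma 1(a) also gives $\pi_k\le2\pi_{k-1}$. Combining these bounds,
$$\sum_k\langle\pi_k,(y_k-y_{k-1})^2\rangle\le9H^2+C(\sigma^2+\beta^2)\sum_k\langle\pi_k,u_k\rangle.$$
The parameters satisfy
$$18\eta H^2\le\frac{\ell\log A}{\eta}\le\frac{K\varepsilon}H,\qquad\eta\ell\sigma^2\le\frac\varepsilon H,\qquad\frac\sigma{\sqrt K}\le\frac\varepsilon H.$$
Let $\bar y=\frac1K\sum_ky_k$. Lemma 1(b), (8) and $u_k\ge1$ now give
$$\max_a\bar y(s,a)\le\frac1K\sum_k\langle\pi_k,Q_k\rangle+C\Big(\frac\varepsilon H+\beta\Big)\frac1K\sum_k\langle\pi_k,u_k\rangle.$$
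For every $a$, (8) and (10) with $I=[K]$ give
$$\frac1K\sum_kQ_k(s,a)\le\bar y(s,a)+\Big(\frac\varepsilon H+\beta\Big)\frac1K\sum_ku_k(s,a).$$

Since $Q_k\in[0,H-h+1]$, both inequalities remain true with $\hat V_{h,i}(s)$ in place of the term involving $\bar y$. Now use the upper bound in (9). An average of conditional variances is at most the variance under the mixture. Hence, with $\gamma=C(\varepsilon/H+\beta)$, for all $s$ and $a$,
$$\begin{aligned}\mathbb E[Y\mid s,a,\hat\pi_{-i}]&\le\hat V_{h,i}(s)+\gamma\big(1+\operatorname{Var}[Y\mid s,a,\hat\pi_{-i}]/H\big),\\ \mathbb E[Y\mid s,\hat\pi]&\ge\hat V_{h,i}(s)-\gamma\big(1+\operatorname{Var}[Y\mid s,\hat\pi]/H\big).\end{aligned}\tag{11}$$

### B.3 Summing over the Horizon

We show that (11) makes $\hat\pi$ a perfect $4\gamma H$-CCE. We may assume $\gamma\le1/2$. Then $\psi(z)=z-\gamma z^2/H$ is nondecreasing and 1-Lipschitz on $[0,H]$.

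Start at any $(h,s)$, and let player $i$ deviate arbitrarily. Put
$$Z_t=\sum_{j=h}^{t-1}r_{j,i}+\hat V_{t,i}(s_t)\in[0,H].$$
Let $\mathbb E_t$ condition on the history up to $s_t$ and on the deviator's action at step $t$. The first line of (11) gives
$$\mathbb E_t\psi(Z_{t+1})=\psi(\mathbb E_tZ_{t+1})-\frac\gamma H\operatorname{Var}_t(Z_{t+1})\le\psi(Z_t)+\gamma.$$
Sum over $t$ and use $0\le z-\psi(z)\le\gamma H$. This yields $V^{\dagger,\hat\pi_{-i}}_{h,i}(s)\le\hat V_{h,i}(s)+2\gamma H$.

Now let all players follow $\hat\pi$. Apply the same argument to $H-Z_t$, conditioning only on the history and using the second line of (11). This yields $V^{\hat\pi}_{h,i}(s)\ge\hat V_{h,i}(s)-2\gamma H$. So the gap is at most $4\gamma H\le C(\varepsilon+\nu\sqrt dH)$.

The algorithm makes $O(mHKdn)=\tilde O\big(mdLH^5/(\rho\varepsilon^2)\big)$ queries, which gives both parts. ∎

## C Proof of Theorem 2

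### C.1 The Games

Put $D=d-4$. The state space is a disjoint union of $m$ components, with no transitions between them. In component $i$, only the action $a\in\{\pm1\}$ of player $i$ matters. The component consists of a set $\mathcal Z\subset\mathbb R^D$ of contexts and two absorbing states $\mathsf g$ and $\mathsf b$. Player $i$ earns $1$ at each step spent in this $\mathsf g$. All other rewards are zero.

The hidden parameters are $\omega_{h,i}\in\{\pm1\}^D$ for $h\le H/2$. For later steps put $\omega_{h,i}=0$. At step $h$, context $z$ moves to $\mathsf g$ with probability $p+\Delta a\langle z,\omega_{h,i}\rangle$. We use two families.

- **Family I.** Here $\mathcal Z=\{0,\pm1/D\}^D$, $p=1/2$ and $\Delta=16\varepsilon/H$. The remaining probability goes to $\mathsf b$.
- **Family II.** Here $\mathcal Z$ is the standard basis, $p=1/H$ and $\Delta=2^{14}\varepsilon/H^2$. The remaining probability is spread uniformly over $\mathcal Z$. This family has $S\le md$.

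For small $c$, both families have $\Delta\le p/2$.

Player $i$ uses the features $(1,az)$ at its own contexts. Three further coordinates indicate its own $\mathsf g$, its own $\mathsf b$, and the union of the other components. Every $V\in\mathcal V_{h,i}$ is constant on that union. Hence Assumption 1 holds with $\nu=0$.

### C.2 Recovering the Signs

In a perfect $\varepsilon$-CCE, player $i$ is $\varepsilon$-optimal from every state of its component. We show that such a policy determines at least $7/8$ of the $M=mD\lfloor H/2\rfloor$ hidden signs.

**Family I.** Output any $\omega'$ for which the policy is a perfect $\varepsilon$-CCE. Suppose that $\omega_{h,i}$ and $\omega'_{h,i}$ differ in a fraction $\zeta$ of their coordinates. At the context $z=(\omega_{h,i}-\omega'_{h,i})/(2D)$, their inner products with $z$ are $\zeta$ and $-\zeta$. The optimal actions are opposite, so the gaps in the two games add up to $2\Delta\zeta(H-h)\ge\Delta\zeta H$. Thus $\zeta\le2\varepsilon/(\Delta H)=1/8$.

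**Family II.** Estimate each sign by the more likely action at the corresponding step and context. Let $\zeta$ be the fraction of errors in component $i$.

Under any policy, play remains among the contexts until the end with probability at least $(1-2/H)^H\ge1/16$. For $h\le H/2$, the optimal value of $\mathsf g$ at step $h+1$ therefore exceeds that of any context by at least $H/32$. So a wrong action at step $h$ lowers the optimal $Q$-value by at least $\Delta H/16$.

Start from a uniform context at step $1$. Conditioned on no absorption, the context is uniform at every step. The performance difference identity gives
$$\varepsilon\ge\frac1{16}\cdot\frac{\Delta H}{16}\cdot\Big\lfloor\frac H2\Big\rfloor\cdot\frac\zeta2\ge\frac{\Delta H^2\zeta}{1536}.$$
Thus $\zeta\le1/8$.

### C.3 Counting Information

For one query, sum over the $M$ signs the KL divergence between the laws of the answer before and after flipping that sign. We use $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x'))\le(x-x')^2/(x'(1-x'))$.

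In Family I, each of $D$ signs changes the probability by at most $2\Delta/D$, so the sum is at most $\chi=22\Delta^2/D$. In Family II, one sign changes it by $2\Delta$, so the sum is at most $\chi=16H\Delta^2$.

Draw $\omega$ uniformly. The expected fraction of wrongly decoded signs is at most $1/8+1/8=1/4$. We bound it from below by Assouad's argument. Pair the instances that differ in one sign, and apply the chain rule for KL, Pinsker's inequality and Jensen's inequality. The expected fraction is then at least
$$\tfrac12\Big(1-\sqrt{N\chi/(2M)}\Big).$$
Hence $N\ge M/(2\chi)$. This is of order $md^2H^3\varepsilon^{-2}$ in Family I and $mdH^4\varepsilon^{-2}$ in Family II. The larger of the two is at least half their sum. ∎

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Fix an unweighted core set for each player. Use $\kappa(x)\in\mathbb R^{2d}$ as its feature vector, so that $\|\kappa(x)\|_2\le\sqrt3$.

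Proceed backward in $h$. In round $k$, let $y_k\in[0,H]^{2d}$ contain one sample of $Y$ at each core point, and let $q_k$ be its conditional mean. Run the recursion (1) in $\mathbb R^{2d}$, with $U_k=\bar X_k+\eta y_{k-1}$. In place of the softmax, the player maximizes $\langle\kappa(s,a),U_k+Z\rangle$ for a fresh private $Z\sim N(0,I)$. Let $\hat\pi_h$ be the average of these product policies. Let $\hat V_{h,i}(s)$ be $\max_a\langle\kappa(s,a),\frac1K\sum_ky_k\rangle$, clipped as before.

These policies are state-independent mixtures of greedy policies, so $Q_k(x)=\langle\kappa(x),q_k\rangle$. Put $\xi_k=y_k-q_k$. Apply Azuma's inequality to each coordinate. With probability $1-\delta$, we have $\|\xi(I)\|_2\le\sigma\sqrt{|I|}$ for all players, steps and intervals, where $\sqrt{2d}H\le\sigma=\tilde O(H\sqrt d)$.

Fix $s$ and define
$$\Psi(X)=\mathbb E\max_a\langle\kappa(s,a),X+Z\rangle,$$
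as in Abernethy et al. (2014). The mean feature played in round $k$ is $g_k=\nabla\Psi(U_k)$. Gaussian integration by parts gives $\|\nabla^2\Psi\|_{\rm op}\le\sqrt3\le2$. So the Bregman divergence $B(X,U)=\Psi(X)-\Psi(U)-\langle\nabla\Psi(U),X-U\rangle$ satisfies
$$\tfrac14\|\nabla\Psi(X)-\nabla\Psi(U)\|_2^2\le B(X,U)\le\|X-U\|_2^2.$$

For a fixed action $a$, let $F(X)=\Psi(X)-\langle\kappa(s,a),X\rangle$. Then $F\ge0$ and $F(0)\le\sqrt{6d}$. The analogue of (6) is
$$\langle\kappa(s,a)-g_k,U_k-X_t\rangle=F(X_t)-F(U_k)-B(X_t,U_k).$$
Put $\mathcal E=\sum_{1\le t<k\le K}c_{k-t}\|g_k-g_t\|_2^2$. It is at most $8\sum_{t<k}c_{k-t}B(X_t,U_k)+8\sum_tB(X_t,U_t)$, and $B(X_t,U_t)\le\eta^2\sigma^2$. The summation leading to (7) therefore gives
$$\eta\sum_k\langle\kappa(s,a)-g_k,y_k\rangle\le\ell\sqrt{6d}-\mathcal E/8+2\eta^2\sigma^2K.$$

Inequality (3) holds for vectors, with the same proof. Telescope over the tree on $[K]$ as in (4), with $g$ in place of $f^2$. This gives
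$$\sum_k\langle g_k,\xi_k\rangle\le\sigma\sqrt{3K}+2\sigma\sqrt{\mathcal E\ell K}\le\sigma\sqrt{3K}+\frac{\mathcal E}{8\eta}+8\eta\sigma^2\ell K.$$
The energy cancels again. With $\eta=d^{1/4}/(\sigma\sqrt K)$, we obtain the second line of (11) with $\gamma=C\ell d^{1/4}\sigma/\sqrt K$. The first line follows from $\|\xi([K])\|_2\le\sigma\sqrt K$.

By Section B.3, $K=\tilde O(d^{3/2}H^4\varepsilon^{-2})$ rounds suffice. The number of queries is $2dmHK$. ∎

### D.2 Proof of Theorem 4

Proceed backward in $h$, with $\hat\pi$ fixed after step $h$. Each player runs (1) at every state. Let $q_k$ be its marginal $Q$-function against the product policy $\pi^k$, with continuation value $V^{\hat\pi}_{h+1,i}$.

When the last policy in a dyadic interval $I\subseteq[K]$ has been chosen, call the evaluator on the mixture $|I|^{-1}\sum_{k\in I}\pi^k$ followed by $\hat\pi$. Use accuracy $H/\sqrt{|I|}$ and $\delta'=\delta/(2mHK)$. Let $Z_I$ be $|I|$ times its output. With probability $1-\delta$, all calls satisfy
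$$\|Z_I-q(I)\|_\infty\le H\sqrt{|I|}.$$

We combine these estimates by a telescoping sum, as in multilevel Monte Carlo (Giles, 2008). For $|I|\ge2$, put $R_I=Z_I-Z_{I^-}-Z_{I^+}$, so that $\|R_I\|_\infty\le3H\sqrt{|I|}$. Let $I(k,l)$ be the dyadic interval of length $2^l$ immediately preceding the one that contains $k$. Define
$$y_k=Z_{\{k\}}+\sum_{l\ge1}2^{-l}R_{I(k,l)},$$
omitting the terms for which no such interval exists. This is available in round $k$.

Let $J$ be dyadic of length $2^j$. Then
$$Z_J=\sum_{k\in J}Z_{\{k\}}+\sum_{I\subseteq J,\ |I|\ge2}R_I,$$
where $I$ ranges over dyadic intervals. At each level $l\le j$, the corrections in $y(J)$ are those in this identity shifted by one position. They thus differ by at most two terms. Each level $l>j$ contributes $2^{j-l}$ times at most one correction. Hence
$$\|y(J)-q(J)\|_\infty\le H2^{j/2}+6H\sum_{l\le j}2^{l/2}+3H\sum_{l>j}2^{j-l/2}\le29H\sqrt{|J|}.$$
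Every interval is a disjoint union of dyadic intervals, with at most two of each length. So $\|y(I)-q(I)\|_\infty\le200H\sqrt{|I|}$ for all intervals $I$.

Apply (2) at every state with $\sigma=200H$. For some $K=\tilde O(H^4\varepsilon^{-2})$, the average regret is at most $\varepsilon/H$ everywhere. Set $\hat\pi_h=\frac1K\sum_k\pi^k$. Then $\max_aQ^{\hat\pi}_{h,i}(s,a)\le V^{\hat\pi}_{h,i}(s)+\varepsilon/H$ for all $s$. By the Bellman equation for the best response, the largest gap at step $h$ exceeds that at step $h+1$ by at most $\varepsilon/H$. So $\hat\pi$ is a perfect $\varepsilon$-CCE.

Since $\alpha\ge2$, the cost per player and step is at most
$$\sum_{l=0}^{\log_2K}\frac K{2^l}\,\Gamma\Big(\frac{2^{l/2}}H\Big)^\alpha\log\frac1{\delta'}\le\ell\,\Gamma\Big(\frac{\sqrt K}H\Big)^\alpha\log\frac1{\delta'}=\tilde O\big(\Gamma(H/\varepsilon)^\alpha\big).\qquad∎$$

## E Proofs of Auxiliary Results

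### E.1 Proof of Lemma 2

Choose $2d$ points, with repetitions allowed, such that $\Lambda=\sum_j\phi_i(x_j)\phi_i(x_j)^\top/u(x_j)$ has determinant at least half the supremum over all choices. This supremum is positive and finite.

Fix $x$ and put $t=\phi_i(x)^\top\Lambda^{-1}\phi_i(x)/u(x)$. Adding $x$ multiplies the determinant by $1+t$. The leverage scores of the resulting $2d+1$ points sum to $d$, so one of them is below $1/2$. Removing that point retains at least half of the determinant. Thus $(1+t)/2\le2$, that is, $t\le3$.

Set $\kappa_j(x)=\phi_i(x)^\top\Lambda^{-1}\phi_i(x_j)/u(x_j)$. Then $\sum_j\kappa_j(x)\phi_i(x_j)=\phi_i(x)$ and $\sum_j\kappa_j(x)^2u(x_j)=t\,u(x)$. ∎

### E.2 Proof of Lemma 4

We use the inequality of Freedman (1975), with a union bound over dyadic values of the variance. Consider a sum of $N\ge2$ martingale differences bounded by $b$, with total conditional variance $\Sigma$. With probability at least $1-2Ne^{-\iota}$, its absolute value is at most $C(\sqrt{\iota\Sigma}+\iota b)$.

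**A uniform bound.** Fix $h$, $i$, $I$ and $x$. The weights and core sets are chosen before the samples used in the estimate. So $\sum_{k\in I}\xi_k(x)$ is a sum of at most $2dnK$ martingale differences. Since $|\kappa_j^k(x)|\le\sqrt{3\rho}$, each is bounded by $b=\sqrt{3\rho}H/n$, and $\iota b\le\sqrt3\sigma/C_0$. The total conditional variance is
$$\Sigma_I(x)=\frac1n\sum_{k\in I}\sum_j\kappa_j^k(x)^2\operatorname{Var}_k(x_j^k).$$

Give $\mathbb R^d$ the norm whose unit ball is the closed symmetric convex hull of the features. Choose a $\zeta$-net of the features in this norm, consisting of features, with $\zeta=1/(C_0dKH^2)$. It can be taken to have at most $\min\{SA,(1+2/\zeta)^d\}$ points. By the choice of $\iota$, Freedman's bound holds for all net points, intervals, players and steps with probability $1-\delta/2$.

Each $\kappa_j^k$ is linear in the features. Moving $x$ to its net point therefore changes $\kappa_j^k$ by at most $\zeta\sqrt{3\rho}$. This changes both the noise sum and $\sqrt{\iota\Sigma_I}$ by at most $2dKH\zeta\sqrt{3\rho}\le4\sigma/C_0$. Hence, for all $x$,
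$$\Big|\sum_{k\in I}\xi_k(x)\Big|\le C\sqrt{\iota\Sigma_I(x)}+C\sigma/C_0,\tag{12}$$
where $C$ does not depend on $C_0$.

**Proof of (9).** The claim is immediate for $\rho=1$. Let $\rho=H$ and $V=\hat V_{h+1,i}$. The functions $0$, $V$ and $V^2/H$ belong to $\mathcal V_{h,i}$. Subtracting the $Q$-function of $0$ shows that the conditional means of $V(s')$ and $V(s')^2/H$ are each within $2\nu$ of a linear function. As in (8), the regression biases are at most $2\beta\le1/2$.

Apply the net argument above to each of these regressions, which have weight $1$ and $n\ge C_0\iota H^2$. With probability $1-\delta/2$, all their stochastic errors are at most $CH\sqrt{\iota/n}+C/C_0\le1/2$. So $M_1$ and $M_2$ have uniform error at most $1$.

Let $W$ be the conditional variance of $V(s')$. Then $|HM_2-M_1^2-W|\le4H$, and so
$$1+2W/H\le9+2M_2-2M_1^2/H\le17+2W/H.$$
Rewards lie in $[0,1]$, so $\operatorname{Var}_k\le2W+\frac12$ and $W\le2\operatorname{Var}_k+\frac12$. Together with $\operatorname{Var}_k\le H^2$, these bounds give (9) after clipping.

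**Proof of (10).** By (9) and Lemma 2,
$$\iota\Sigma_I(x)\le\frac{3\iota H^2}{n\rho}\sum_{k\in I}u_k(x)\le\frac{3\sigma^2}{C_0}\sum_{k\in I}u_k(x).$$
Substitute this into (12). Since $u_k\ge1$, inequality (10) follows when $C_0$ is large enough. ∎
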